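# Decoy Trees: Any Constant Fraction of Corrupted Gradients Rules Out the $O(1/T^2)$ Rate in High-Dimensional Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training methods such as EDiT pair Nesterov momentum with anomaly tests, clipping and rollback. Ideally, such safeguards would make each bad gradient cost only a constant number of steps. For an $L$-smooth convex objective with a minimizer of norm at most $R$, the optimal error $O(LR^2/T^2)$ would then survive a small constant fraction of adversarial answers. We prove that this is impossible in high dimension. For every fixed corruption fraction $\alpha\in(0,1/2]$ and every fixed number of workers, any randomized first-order algorithm has worst-case error $\Omega\big((\log T)^{\alpha/18}LR^2/T^2\big)$ after $T$ steps, in a dimension polynomial in $T$. This holds even when all uncorrupted losses and gradients are exact. In particular, $k$ corruptions cannot always be absorbed by $O(\sqrt{LR^2/\varepsilon}+k)$ queries. The proof uses a **decoy tree**, a convex function that makes possibly false claims at many time scales while letting each query audit only one of them. For comparison, we show that the exponent $2$ can be approached as $\alpha\to0$. The exact size of the loss remains open.

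## 1 Introduction

Long training runs have to cope with gradients that are wrong. Bad data and faulty workers produce them, and they often arrive in bursts. EDiT (Cheng et al., 2024) responds with three safeguards. It discards workers with anomalous update norms, it reweights and clips the remaining updates, and it rolls back when every worker is anomalous. These safeguards protect an outer Nesterov optimizer. Its convergence theorem, however, assumes unbiased and bounded gradients, so it does not say what the anomalies cost.

The natural hope is that they cost a constant factor. This is true of a small constant fraction of adversarial errors in binary search (Spencer & Winkler, 1992) and in interactive communication (Schulman, 1996). Smooth convex optimization looks equally favorable. A query can be repeated, any two answers can be tested for consistency, and one small gradient certifies a solution. Without corruption, error $\varepsilon$ requires $\Theta(\sqrt{LR^2/\varepsilon})$ queries, and $k$ corruptions trivially force $\Omega(k)$ queries. We ask whether any safeguard can achieve the sum of these two bounds.

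We show that none can. The obstruction is that a long run needs checking at many time scales, and one query cannot do all of that checking. We divide time into nested blocks and give each block a set of walls, one of which may be fictitious. The function is built so that a query can test most of the walls of only one block in progress. If each block is a decoy with probability $q$, then only about a fraction $q$ of the answers is false. Yet every level of nesting destroys a fraction $q$ of the remaining progress, and there are about $\log\log T$ levels.

The contributions are as follows.

- **Lower bound.** Suppose a fraction $\alpha$ of the answers to $N$ workers may be corrupted. For $T\ge400N/\alpha$ and dimension polynomial in $T$, the worst-case smooth convex error is at least a constant times $\big(\log T/\log(N/\alpha)\big)^{\alpha/18}LR^2/T^2$. Randomization, loss values and unrestricted communication are all allowed.
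- **No additive law.** With one worker and unrestricted dimension, the rate $O(1/T^2)$ can tolerate at most $O(T/\log\log T)$ corruptions.
- **Technique.** We give a convex barrier that separates checks at different time scales. Its cost is summable over the levels, so arbitrarily small gains per level can compound.

## 2 Related Work

The optimal rate for smooth convex minimization is due to Nemirovski & Yudin (1983) and Nesterov (1983). Our construction starts from their line of lower bounds. The maximum of shifted linear functions in hidden directions goes back to Nemirovski & Yudin (1983) and Nemirovski (1994). Guzmán & Nemirovski (2015) smooth such functions by infimal convolution. Woodworth & Srebro (2016) and Diakonikolas & Guzmán (2020) use random directions against randomized and parallel methods. We use all three ideas. Our walls are the facets of a simplex, the standard extremal example for Helly's theorem. Our analysis of their random offsets adapts the exponential-shift argument of Kalai & Vempala (2005).

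Many papers study unreliable gradients. Devolder et al. (2014) bound the error of each answer, and Gösgens & Van Parys (2025) impose a total error budget in nonsmooth problems. Zhang et al. (2026) analyze accelerated search with unreliable probabilistic oracles. Gaucher et al. (2026) obtain acceleration with Byzantine workers through inexact gradients, and Dorfman et al. (2024) allow the Byzantine identities to change in a limited number of rounds. Jiang et al. (2026) analyze clipped SGD against an adversary that replaces a bounded number of gradients, which is the corruption model used here.

The closest lower bound is that of van Erven et al. (2021), who show that $k$ outliers add order $k$ to the regret in online convex optimization. Their losses change from round to round, so a learner cannot check an answer by asking again. For one fixed smooth objective, such checks remove the resulting error floor (Proposition 3). For that problem we know of no published dimension-free lower bound beyond $\Omega(\sqrt{LR^2/\varepsilon}+k)$.

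## 3 Method

### 3.1 Overview

Let $f:\mathbb R^d\to\mathbb R$ be convex, with $L$-Lipschitz gradient and a minimizer of norm at most $R$. At each step $t=1,\dots,T$, the algorithm submits $N$ points. They may be any measurable function of its own random bits and of all answers from earlier steps. The true answer at $x$ is $(f(x),\nabla f(x))$. An adversary may replace at most $\alpha NT$ answers. The algorithm then outputs $\hat x$. Local SGD, DiLoCo (Douillard et al., 2023) and EDiT fit this model, with $T$ counting the gradient evaluations of one worker.

Our objective is a smoothing of a Lipschitz convex function $\varphi$. Two quantities determine its hardness.

1. The *depth* $\Delta$: no answer shows a value below $-\Delta$.
2. An *escape vector* $z$, meaning that $\varphi(-sz)\le-s$ for all $s\ge0$.

The point $-2\Delta z$ is better by $\Delta$ than anything the algorithm has seen. After rescaling, the error is therefore of order $LR^2/(\Delta\|z\|^2)$. In the classical construction, both $\Delta$ and $\|z\|^2$ have order $T$. We keep $\Delta=O(T)$ and reduce $\|z\|^2$ by a constant factor at each level of a tree.

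### 3.2 The Decoy Tree

**Schedule.** Put
$$q=\alpha/6,\qquad n_0=\lceil400N/\alpha\rceil,\qquad n_j=n_{j-1}^{20}.$$
Assume $\alpha\le1/2$ and $T\ge n_0$. Then $n_0\ge800$ and $\sum_j1/n_j\le1.01/n_0$. Let $h$ be the largest integer with $n_h\le T$.

Each node $v$ owns an interval $I_v$ of steps, which its children divide into consecutive parts. A node of level $j\le h$ has $|I_v|=n_j$, and the leaves have level $0$. The root has level $h+1$ and $\lceil(T+1)/n_h\rceil$ children. Its interval starts at step $1$ and has length between $T+1$ and $2T$. A node is *live* at step $t$ if $t\in I_v$.

An internal node of level $j$ uses the parameters
$$n=n_{j-1},\qquad \gamma=n^{-3},\qquad \sigma=\sqrt{\frac{\gamma}{5n}},\qquad D=n^3,\qquad M=\frac{\gamma}{4n^3}.$$
A leaf uses $n=n_0$ and $\sigma=1$. We write $\sigma_v$ when the node matters. Let $\Lambda_j=(1+\sum_{i<j}1/n_i)^{1/2}\le2$.

**Randomness.** The directions, labels and offsets below are drawn independently of one another and of the algorithm.

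- *Directions.* Each node $v$ has a direction $u_{v,t}$ for every $t\in I_v$, which is *born* at step $t$. An internal node also has directions $y_1,\dots,y_D$, born at the first step of $I_v$. Together, all directions form a uniformly random orthonormal family $E\subset\mathbb R^d$. Let $E_v$ contain the directions of $v$ and its descendants.
- *Labels.* Each internal node has an independent uniform index $i_v\in\{1,\dots,D\}$. Each internal node other than the root is independently a *decoy* with probability $q$, and is *genuine* otherwise. The root is genuine.
- *Offsets.* Each internal node has an offset $\xi_{r,i}$ for every child index $r$ and every $i\le D$. These are independent, with density proportional to $e^{-n\xi/\gamma}$ on $[-\gamma,0]$.

Set $\delta=\min\{\min_v\sigma_v,\ 1/(2\sqrt{|E|})\}$.

**Chains.** For an interval $I=\{a+1,\dots,a+n\}\subseteq I_v$, define
$$C_{v,I}(x)=\max_{1\le l\le n}\big\{\sigma\langle u_{v,a+l},x\rangle-3\sigma^2l\big\}.$$
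A leaf has function $\varphi_v=C_{v,I_v}$ and depth $\Delta_v=5n_0$.

**Barriers.** Let $v$ have level $j\ge1$ and children $w_1,\dots,w_b$, with common depth $\Delta_w$. Put $e_r=(r-1)(\Delta_w+4)$ and $\Delta_v=b(\Delta_w+4)$. Define
$$Q_r=\varphi_{w_r}-e_r,\qquad S_r=C_{v,I_{w_r}},$$
$$U_r(x)=1-e_r+\Lambda_{j-1}\Big(\sum_{u\in E_{w_r}}\big(|\langle u,x\rangle|-\delta\big)_+^2\Big)^{1/2}.$$
Start from $A_1=G_1=Q_1$, and for $r\ge2$ set
$$B_r=(1-\gamma)A_{r-1}+\gamma(U_r+2)+S_r,\qquad G_r=\max\{Q_r,B_r\},\qquad A_r=\max\{A_{r-1},G_r\}.\tag{1}$$

The function $U_r$ bounds $Q_r$ from above and does not depend on any label. The barrier $B_r$ keeps the current child $Q_r$ and the past $A_{r-1}$ from being active together. The shallow chain $S_r$ repairs the damage that $U_r$ does to the escape vector.

**Walls.** With $\bar y=\frac1D\sum_iy_i$, define
$$W_i(x)=M\langle y_i-\bar y,x\rangle,\qquad \Psi=\max_iW_i,\qquad P_r=\max_i\{W_i+\xi_{r,i}\}.$$
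Since $\sum_iW_i=0$ and the offsets lie in $[-\gamma,0]$,
$$\Psi\ge0,\qquad \Psi-\gamma\le P_r\le\Psi.\tag{2}$$
Let $P_r^*=P_r$ if $v$ is genuine. If $v$ is a decoy, let $P_r^*$ be the same maximum with wall $i_v$ omitted. Finally,
$$\varphi_v=\max_{1\le r\le b}\{G_r+P_r^*\}.$$

Each child has fresh offsets, and there are many more walls than queries during one child. So the algorithm has too little time to find a point where most walls of the current $P_r$ meet.

### 3.3 The Corrupted Oracle

At step $t$, the oracle describes finished nodes truthfully, shows every wall of the live nodes, and omits the future. Formally, we define a *provisional function* $\varphi_{v,t}$ for each live node.

For a leaf, drop the chain terms whose directions are born after $t$. For an internal node with live child $w_r$, obtain $S_{r,t}$ and $U_{r,t}$ by dropping the terms whose directions are born after $t$. Put $Q_{r,t}=\varphi_{w_r,t}-e_r$, and form $B_{r,t}$ and $G_{r,t}$ from these as in (1), with $G_{1,t}=Q_{1,t}$. Then set
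$$\varphi_{v,t}=\max\Big\{\max_{r'<r}\{G_{r'}+P_{r'}\},\ G_{r,t}+P_r\Big\}.$$

Write $\varphi$ and $\varphi_t$ for the functions of the root. Let
$$Z^2=40T(1-q)^h,\qquad R_0=24TZ,$$
$$f(x)=\min_{\|p\|\le R_0}\Big\{\varphi(p)+\tfrac12\|p-x\|^2\Big\},\tag{3}$$
and define $f_t$ in the same way from $\varphi_t$. These are Moreau envelopes of closed convex functions. They are convex and $1$-smooth, and the gradient at $x$ is $x-p$, where $p$ is the minimizing point. The minimizers of $f$ are those of $\varphi$ on the ball, and the minimum values agree.

In the *ideal run*, a query $x$ at step $t$ receives $(f_t(x),\nabla f_t(x))$. The actual adversary gives these answers until its budget is spent and is truthful afterwards. All the functions are fixed before the algorithm starts.

## 4 Theoretical Analysis

**Theorem 1.** *Assume the following.*

1. *The corruption fraction satisfies $0<\alpha\le1/2$, and $L,R>0$.*
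2. *There are $N\ge1$ workers and $T\ge n_0=\lceil400N/\alpha\rceil$ steps.*
3. *The dimension satisfies $d\ge T^{c}$, where $c$ is a sufficiently large universal constant.*

*Then for every randomized algorithm in the model of Section 3.1, there are a convex $L$-smooth $f$ with a minimizer of norm at most $R$, and an adversary that corrupts at most $\alpha NT$ answers, such that with probability at least $1/2$,*
$$f(\hat x)-\min f\ \ge\ \frac{LR^2}{2100\,T^2}\left(\frac{\ln T}{\ln n_0}\right)^{\alpha/18}.$$

The proof is in Appendices A.1–A.4. For fixed $\alpha$, the last factor diverges whenever $N=T^{o(1)}$.

**Corollary 2.** *Let $N=1$, and consider guarantees that hold in every dimension with probability greater than $1/2$.*

1. *If error $O(LR^2/T^2)$ is achievable against $k(T)$ corruptions, then $k(T)=O(T/\ln\ln T)$.*
2. *There is no constant $C$ such that $C(\sqrt{LR^2/\varepsilon}+k)$ queries always suffice for error $\varepsilon$ against $k$ corruptions.*

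The next statement is included only to calibrate Theorem 1. It combines accelerated proximal steps (Monteiro & Svaiter, 2013) with majority votes and rollback.

**Proposition 3.** *For every $\eta\in(0,1)$ there are $\alpha>0$ and $C$ with the following property. In the model of Section 3.1 with $N=1$, a deterministic algorithm has error at most $CLR^2/T^{2-\eta}$ against $\alpha T$ corruptions.*

The proof is in Appendix A.5. Thus a small corruption fraction causes no error floor, and the logarithmic factor in Theorem 1 cannot be replaced by a positive power of $T$ that is independent of $\alpha$.

## 5 Conclusion

In high dimension and with a fixed number of workers, no safeguard preserves Nesterov's rate against a constant fraction of adversarial answers. Anomaly tests, clipping, repeated queries and rollback are all covered, because the bound restricts only the information the algorithm receives.

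Several questions remain. The factor we prove grows very slowly, so the result settles an asymptotic question and does not predict a measurable slowdown in practice. For small fixed $\alpha$, our bounds place the true factor between a power of $\log T$ and a small power of $T$. We also count corrupted evaluations. Our proof does not give the same bound for an adversary confined to a fraction $\alpha$ of long synchronization rounds.

## A Appendix

In A.1–A.4 we analyze the ideal run and treat $\hat x$ as one more query, made at step $T+1$. The *proximal point* of a query $x$ at step $t$ is the minimizer $p$ in the definition of $f_t(x)$. We write $\bar x$ for the projection of $x$ onto the ball of radius $R_0$.

### A.1 Regularity and Escape Vectors

**Lemma 4.** *For a node $v$ of level $j$, the functions $\varphi_v$ and $\varphi_{v,t}$ are convex, $\Lambda_j$-Lipschitz and nonpositive at $0$. This remains true if any wall maximum is taken over a nonempty subset of its walls. Moreover, $Q_r\le U_r$ and $Q_{r,t}\le U_{r,t}$.*

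*Proof.* We use induction on $j$. The claim is clear for leaves, and all operations in the construction preserve convexity. Chains and wall maxima are nonpositive at $0$. For $r\ge2$ we have $U_r(0)+2=3-e_r\le0$. Hence the value at $0$ is nonpositive.

We claim that every subgradient of $A_r$, $B_r$ or $G_r$ has two orthogonal parts with the following bounds. The part in the children's directions has norm at most $\Lambda_{j-1}$. The part in the directions $u_{v,t}$ has squared norm at most $\sigma^2/\gamma$.

Both bounds are preserved by maxima. The first is preserved by the convex combination in (1). For the second, $S_r$ uses directions that $A_{r-1}$ does not, and $(1-\gamma)^2\sigma^2/\gamma+\sigma^2\le\sigma^2/\gamma$. This proves the claim.

The walls add an orthogonal part of norm at most $M$. The total squared norm is at most $\Lambda_{j-1}^2+1/(5n)+M^2\le\Lambda_j^2$. The same argument applies to the provisional functions.

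Finally, $\varphi_{w_r}$ depends only on the projection $x'$ of $x$ onto the span of $E_{w_r}$. Therefore
$$Q_r(x)+e_r\le\Lambda_{j-1}\|x'\|\le U_r(x)+e_r-1+2\delta\sqrt{|E|}\le U_r(x)+e_r.$$
For $Q_{r,t}$, project onto the directions already born. ∎

**Lemma 5.** *The function $\varphi$ has an escape vector $z$ with $\mathbb E\|z\|^2\le4T(1-q)^h$.*

*Proof.* We construct an escape vector $z_v\in\operatorname{span}E_v$ for each $\varphi_v$, with $\|z_v\|\ge1$.

*Leaf.* Take $z_v=\sum_{t\in I_v}u_{v,t}$, so that $\|z_v\|^2=n_0$.

*Decoy.* Take $z_v=-(D/M)y_{i_v}$. Then $W_i(-sz_v)=-s$ for all $i\ne i_v$, and $G_r(-sz_v)=G_r(0)\le0$. So $z_v$ is an escape vector, and $\|z_v\|^2=16n^{18}$.

*Genuine node.* Take
$$z_v=\sum_r\Big(z_{w_r}+\frac{4\gamma\|z_{w_r}\|}{\sigma}\sum_{t\in I_{w_r}}u_{v,t}\Big).$$
At $-sz_v$ we have $Q_r\le-s$ and $P_r\le0$. If $A_{r-1}\le-s$ there, then
$$B_r\le-(1-\gamma)s+2\gamma s\|z_{w_r}\|-4\gamma s\|z_{w_r}\|\le-s.$$
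Induction on $r$ shows that $z_v$ is an escape vector. Since $16n\gamma^2/\sigma^2=80/n$,
$$\|z_v\|^2=(1+80/n)\sum_r\|z_{w_r}\|^2.$$

Let $\zeta_j=\mathbb E\|z_v\|^2/n_j$ for a node of level $j\le h$. Then $\zeta_0=1$ and
$$\zeta_j\le(1-q)\Big(1+\frac{80}{n_{j-1}}\Big)\zeta_{j-1}+\frac{16}{n_{j-1}^2}.$$
Because $1/n_{j-1}\le2^{-j}\le(1-q)^j$, induction gives $\zeta_j\le(1-q)^j\prod_{i<j}(1+96/n_i)$. The infinite product is at most $2$. The root is genuine and has at most $2T$ steps, so the lemma follows. ∎

### A.2 Each Query Audits at Most One Node

**Lemma 6.** *Every proximal point satisfies $\|p-\bar x\|\le2$. There is also an event $\mathcal H$ of probability at least $9/10$ on which every query, at every step $t$, satisfies:*

1. *$|\langle u,p\rangle|<\delta$ for every direction $u$ born after $t$;*
2. *$\langle u_{v,t},p\rangle>-2\sigma_v$ for every live node $v$.*

*Proof.* Optimality gives $g\in\partial\varphi_t(p)$ such that $p$ is the projection of $x-g$ onto the ball. Since $\|g\|\le2$, the first claim follows. Also, for some $\nu\ge0$,
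$$(1+\nu)p=x-g,\qquad\text{and hence}\qquad\|x\|\le(1+\nu)(R_0+2).\tag{4}$$

Order the directions by birth, and let $u$ be born at step $t$ or later. Condition on the preceding directions, all labels and offsets, and the algorithm's random bits. This determines every query $x$ at step $t$. The direction $u$ is uniform on the unit sphere of a subspace of dimension at least $d-|E|$. By Markov's inequality,
$$\Pr\Big[|\langle u,x\rangle|>\frac{\delta\|x\|}{2(R_0+2)}\Big]\le\frac{4(R_0+2)^2}{\delta^2(d-|E|)}.$$
Let $\mathcal H$ be the event that this occurs for none of the at most $|E|(NT+1)$ pairs. The quantities $|E|$, $N$, $R_0$ and $1/\delta$ are bounded by fixed powers of $T$. So $\Pr[\mathcal H]\ge9/10$ when $d\ge T^c$.

On $\mathcal H$, equation (4) gives
$$\Big|\langle u,p\rangle+\frac{\langle u,g\rangle}{1+\nu}\Big|\le\frac\delta2.$$
If $u$ is born after $t$, then $\langle u,g\rangle=0$, which proves item 1.

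Now let $u=u_{v,t}$, and suppose $\langle u,p\rangle<0$. Move from $p$ by a small distance $\tau$ along $u$. The chain containing $u$ rises by at most $\sigma_v\tau$. No term $U_{r,t}$ rises, and all other chains and walls are unchanged. The chain enters $\varphi_{v,t}$ with coefficient at most one, and each live child enters its parent only through $Q_{r,t}$. Thus $\varphi_t$ rises by at most $\sigma_v\tau$, so $\langle u,g\rangle\le\sigma_v$. It follows that $\langle u,p\rangle\ge-\sigma_v-\delta/2>-2\sigma_v$. ∎

Fix a query at step $t$ with proximal point $p$. Call a live internal node, with live child $w_r$, *backward* if
$$r\ge2\qquad\text{and}\qquad A_{r-1}(p)\ge U_{r,t}(p).$$
The query *audits* the highest backward node, if one exists. The query is *flagged* in either of two cases:

- the audited node is a decoy;
- for some live internal node $v$ with live child $w_r$, wall $i_v$ attains the maximum in $P_r(p)$.

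**Lemma 7.** *On $\mathcal H$, every query satisfies $f_t(x)\ge-12T$, and every unflagged query receives the true answer $(f(x),\nabla f(x))$.*

*Proof.* Say that two functions *agree* if they coincide on a neighborhood of $p$.

*Step 1: chains.* Consider a chain whose $l$-th direction is born at step $t$. By Lemma 6, its $l$-th term at $p$ exceeds $-2\sigma^2-3\sigma^2l$. Every later term is below $\sigma\delta-3\sigma^2(l+1)\le-2\sigma^2-3\sigma^2l$. So the chain agrees with its provisional version, and its value exceeds $-5n\sigma^2$.

For the live leaf, this shows that $\varphi_v$ agrees with $\varphi_{v,t}$ and that $\varphi_{v,t}(p)\ge-\Delta_v$. For a live internal node, $S_r$ agrees with $S_{r,t}$ and $S_r(p)>-\gamma$. Item 1 of Lemma 6 also shows that $U_r$ agrees with $U_{r,t}$, so $B_r$ agrees with $B_{r,t}$. For $r'>r$, it gives
$$S_{r'}(p)<0,\qquad U_{r'}(p)=1-e_{r'}.\tag{5}$$

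*Step 2: depth.* By induction up the live nodes,
$$G_{r,t}(p)\ge Q_{r,t}(p)\ge-e_r-\Delta_w,\tag{6}$$
and so $\varphi_{v,t}(p)\ge-e_r-\Delta_w-\gamma\ge-\Delta_v$ by (2). The definition of $\Delta_v$ gives $\Delta_v/|I_v|\le5+4\sum_i1/n_i\le6$. Hence $f_t(x)\ge\varphi_t(p)\ge-12T$.

*Step 3: later children are inactive.* Suppose that $G_r$ agrees with $G_{r,t}$ at a live internal node. For $r'>r$, (5) and (6) give
$$U_{r'}(p)+2\le-e_r-\Delta_w-1\le A_r(p)-1.$$
Induction on $r'$ in (1), using $Q_{r'}\le U_{r'}$, now gives $G_{r'}(p)<A_r(p)-\gamma$ and $A_{r'}(p)=A_r(p)$. By (2),
$$(G_{r'}+P_{r'})(p)<A_r(p)+\Psi(p)-\gamma\le\varphi_{v,t}(p).$$
So later children do not contribute near $p$. If $v$ is genuine, then $\varphi_v$ agrees with $\varphi_{v,t}$.

*Step 4: a backward node hides its live child.* At a backward node,
$$(B_r-U_r)(p)=(1-\gamma)(A_{r-1}-U_r)(p)+2\gamma+S_r(p)>0.$$
By Lemma 4, $B_r(p)$ exceeds both $Q_r(p)$ and $Q_{r,t}(p)$. Therefore $G_r$ agrees with $G_{r,t}$, whatever the labels below the node are.

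*Step 5: any other node hides its past.* If the node is not backward and $r\ge2$, then
$$(B_r-A_{r-1})(p)=\gamma(U_r-A_{r-1})(p)+2\gamma+S_r(p)>\gamma.$$
By (2), $G_{r,t}+P_r$ strictly exceeds every earlier term $G_{r'}+P_{r'}$ at $p$. Thus $\varphi_{v,t}$ agrees with $G_{r,t}+P_r$. This also holds for $r=1$.

Suppose in addition that $G_r$ agrees with $G_{r,t}$ and that wall $i_v$ is not maximal in $P_r(p)$. Then $P_r^*$ agrees with $P_r$. Omitting a wall can only lower the other terms. Together with Step 3, this shows that $\varphi_v$ agrees with $\varphi_{v,t}$, even if $v$ is a decoy.

*Step 6: conclusion.* Let the query be unflagged. If it audits a node, that node is genuine, and its final and provisional functions agree by Steps 4 and 3. Otherwise start from the live leaf, using Step 1. No node above the starting node is backward, so Step 5 carries agreement up to the root.

Hence $p$ is a local minimizer in (3), and by convexity it is the global minimizer. The values and gradients of $f$ and $f_t$ at $x$ coincide. ∎

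### A.3 Few Queries Are Flagged

**Lemma 8.** *Each query is flagged with probability at most $0.18\alpha$.*

*Proof.* Fix an internal node $v$ and a child $w_r$. We first bound the number of walls of $P_r$ that the algorithm can find during $I_{w_r}$.

There are at most $nN\le n^2$ queries in this interval. List them in order as $x_1,x_2,\dots$. Condition on all randomness except the offsets $\xi_i=\xi_{r,i}$, on which no earlier answer depends. Define the threshold
$$\theta_{l,i}=\max_{i'\ne i}\{W_{i'}(\bar x_l)+\xi_{i'}\}-W_i(\bar x_l).$$
Say that query $l$ *exposes* wall $i$ if $\xi_i\ge\theta_{l,i}-4M$. Say that wall $i$ *wins* query $l$ if $\xi_i>\theta_{l,i}$. Each query has at most one winner.

A wall that is not exposed is nowhere maximal within distance $2$ of $\bar x_l$. The proximal point lies in that ball, with or without the wall, by the first part of the proof of Lemma 6. So omitting the wall does not change the answer.

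Consider the auxiliary run in which wall $i$ is omitted from $P_r$. Its queries match those of the ideal run up to and including the first query that exposes $i$. Let $m_{l,i}$ be the minimum of the first $l$ thresholds for $i$ in this auxiliary run. It is independent of $\xi_i$.

Let $\mathcal E_{l,i}$ be the event that one of the first $l$ ideal queries exposes $i$. The coupling gives
$$\mathcal E_{l,i}=\{\xi_i\ge m_{l,i}-4M\},\qquad\{\xi_i>m_{l,i}\}\subseteq\mathcal E_{l-1,i}\cup\{i\text{ wins query }l\}.$$

Put $\beta=1/(e^n-1)$. For real $a$, let $a'$ be its projection onto $[-\gamma,0]$. Then $\Pr[\xi_i>a]+\beta=\beta e^{-na'/\gamma}$. The offsets have no atoms and $4Mn/\gamma=1/n^2$, so
$$\Pr[\mathcal E_{l,i}]+\beta\le e^{1/n^2}\big(\Pr[\mathcal E_{l-1,i}]+\Pr[i\text{ wins query }l]+\beta\big).$$
Let $X_l=\sum_i(\Pr[\mathcal E_{l,i}]+\beta)$. Then $X_0=D\beta\le1$ and $X_l\le e^{1/n^2}(X_{l-1}+1)$. Therefore
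$$X_l\le e(n^2+1)\le3n^2\qquad(l\le n^2).$$
In particular, at any one query in $I_{w_r}$, the expected number of maximal walls in $P_r(p)$ is at most $3n^2$.

The ideal run through step $t$ does not depend on the labels of the nodes that are live at $t$. Neither do the audited node and the sets of maximal walls. So the audited node is a decoy with probability at most $q$. For each live internal node, wall $i_v$ is maximal with probability at most $3n^2/D=3/n$. The total is at most
$$q+3\sum_j\frac1{n_j}\le\frac\alpha6+\frac\alpha{100}<0.18\alpha.\qquad∎$$

### A.4 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* Lemmas 5, 6 and 8, together with Markov's inequality, give the following bounds.

| Bad event | Probability at most |
|---|---|
| $\mathcal H$ fails | $0.10$ |
| $\lVert z\rVert>Z$ | $0.10$ |
| More than $\alpha NT$ of the first $NT$ queries are flagged | $0.18$ |
| The output $\hat x$ is flagged | $0.09$ |

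With probability at least $0.53$, none of these occurs. In that case Lemma 7 shows that the ideal run respects the corruption budget, so it is the actual run. The same lemma gives $f(\hat x)\ge-12T$.

The point $-24Tz$ lies in the ball of radius $R_0$, so $\min f\le-24T$. Hence
$$\frac{f(\hat x)-\min f}{R_0^2}\ge\frac{12T}{(24T)^2\cdot40T(1-q)^h}=\frac{(1-q)^{-h}}{1920\,T^2}.$$
By the choice of $h$, we have $20^{h+1}>\ln T/\ln n_0$. Since $\ln20<3$ and $q\le1/12$,
$$(1-q)^{-h}\ge e^{qh}\ge e^{-1/12}\Big(\frac{\ln T}{\ln n_0}\Big)^{\alpha/18}.$$
Also $1920e^{1/12}<2100$.

By averaging, some fixed choice of directions, labels and offsets gives this bound with probability at least $1/2$ over the algorithm's random bits. The function $f$ is $1$-smooth and has a minimizer of norm at most $R_0$. Rescaling it to $x\mapsto(LR^2/R_0^2)f(R_0x/R)$, and rescaling the answers accordingly, completes the proof. ∎

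*Proof of Corollary 2.* Suppose error $CLR^2/T^2$ is achievable, where $C\ge1$. Let $\alpha=\min\{k(T)/T,1/2\}$. There is nothing to prove if $\alpha<1/\ln\ln T$ and $T$ is large.

Otherwise $\ln n_0\le\sqrt{\ln T}$ for large $T$, and Theorem 1 gives $(\ln T)^{\alpha/36}\le2100C$. Thus $\alpha\le36\ln(2100C)/\ln\ln T$. This is eventually below $1/2$, which proves item 1.

If the constant in item 2 existed, take $k=\lfloor T/(2C)\rfloor$ and $\varepsilon=LR^2/k^2$. This would give error $O(LR^2/T^2)$ against $\Omega(T)$ corruptions, contradicting item 1. ∎

### A.5 Proof of Proposition 3

Say that $F$ has *weight* $\mu$ if $F=f+\frac\mu2\|\cdot-a\|^2$ for a known point $a$, up to a constant. Write $x_F$ for its minimizer. A point $y$ *solves* $(F,x)$ if
$$\|\nabla F(y)\|\le\frac\mu4\|y-x\|.$$
One true gradient checks this condition.

**An attempt without corruption.** Let $\ell=\|x-x_F\|$. It suffices to reach $\|\nabla F(y)\|\le\mu\ell/5$, because strong convexity then gives $\|y-x\|\ge4\ell/5$. If $\mu\ge L$, four gradient steps of size $1/(2\mu)$ achieve this.

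In general, fix $\kappa\ge2$ and put $\lambda=\kappa\mu$. A *call at $c$* solves $(F+\frac\lambda2\|\cdot-c\|^2,\ c)$ and returns $y$ together with $g=\nabla F(y)$. Then $\|g+\lambda(y-c)\|\le\frac\lambda2\|y-c\|$. Squaring this, and using $\langle g,y-x_F\rangle\ge0$, gives
$$\langle g,y-c\rangle\le-\frac{\|g\|^2}{2\lambda},\qquad\|g\|\le2\lambda\|c-x_F\|.\tag{7}$$

Start from $y_0=z_0=x$. Obtain $(y_i,g_i)$ from a call at $\big((i-1)y_{i-1}+2z_{i-1}\big)/(i+1)$, and put $z_i=z_{i-1}-ig_i/(2\lambda)$. By convexity and (7), the potential
$$\frac{i(i+1)}2\big(F(y_i)-F(x_F)\big)+\lambda\|z_i-x_F\|^2$$
increases at step $i$ by at most $\big(i^2-i(i+1)\big)\|g_i\|^2/(4\lambda)\le0$. So $\lceil4\sqrt\kappa\rceil$ calls halve the distance to $x_F$.

Restart $\lceil\log_2(10\kappa)\rceil$ times and make one more call at the resulting point. By (7), its output has $\|g\|\le\mu\ell/5$. An attempt therefore solves $(F,x)$ with
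$$K=\lceil4\sqrt\kappa\rceil\lceil\log_2(10\kappa)\rceil+1$$
calls.

**Rollback.** Put $s_j=4(2K)^j$. Procedure $j$ handles weights $\mu\ge L/\kappa^j$. Each *pass* makes an attempt, using four gradient steps if $j=0$, and using procedure $j-1$ for the calls otherwise. It then queries the resulting point $s_j$ times. If a strict majority of the gradients coincide and pass the check, it returns that point and gradient. Otherwise it starts a new pass.

Define the *net cost* of a computation as its number of queries minus $8K$ times its number of corruptions. We claim that procedure $j$ has net cost at most $2s_j$. We also claim that the net cost is at most $2s_j-4Ks_j$ if the returned gradient is false.

By induction, each pass costs at most $2Ks_{j-1}+s_j=2s_j$. For $j=0$, it costs at most $8=2s_0$. A failed pass falls into at least one of three cases:

- a call returned a false gradient;
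- at least half of the vote was corrupted;
- $j=0$ and some gradient step was corrupted.

Each case lowers the cost bound by at least $2s_j$, so a failed pass has nonpositive cost. Each failed pass also contains a corruption, so the procedure terminates. Finally, a false returned gradient requires more than $s_j/2$ corruptions in the last vote. Both claims follow.

**The rate.** Take $\alpha=1/(16K)$ and $T\ge16$. For smaller $T$, output $0$. Let $j$ be the largest integer with $s_j\le T/4$. Run procedure $j$ from $x=0$ on $f+\frac\mu2\|\cdot\|^2$, where $\mu=L/\kappa^j$.

The run uses at most $2s_j+8K\alpha T\le T$ queries. Its last vote is correct, since $s_j>T/(8K)=2\alpha T$. So its output satisfies $\|g+\mu y\|\le\frac\mu4\|y\|$, where $g=\nabla f(y)$. As in (7), for a minimizer $x^*$ of norm at most $R$,
$$f(y)-\min f\le\langle g,y-x^*\rangle\le-\frac{\|g\|^2}{2\mu}+R\|g\|\le\frac{\mu R^2}2.$$
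Finally, $\kappa^j\ge\big(T/(32K)\big)^{\ln\kappa/\ln(2K)}$, and this exponent tends to $2$ as $\kappa\to\infty$. Choosing $\kappa$ large enough in terms of $\eta$ proves the proposition. ∎
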